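\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lf}{\mathfrak{L}_f}
\newcommand{\LB}{\mathfrak{L}_B}

\title{A short proof of the error estimate of deep learning methods for the nonstationary magneto-hydrodynamics equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

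\begin{abstract}
We give a short proof of Qiu's error estimate for deep neural network (DNN) approximations of the two-dimensional nonstationary magneto-hydrodynamics equations: on any bounded convex domain, a loss of order $\epsilon^2$ implies an error of order $\epsilon^{1/2}$ in $L^4(0,T;L^2(\Omega))$. The proof rests on one Gr\"onwall inequality for a quartic functional of Fourier coefficients, and it does not use the Hodge decomposition of the network. Qiu's hypothesis also requires the network itself to be small. The same inequality covers networks that are merely bounded, once the residual of the natural magnetic boundary condition is added to the loss. An example shows that this residual is then necessary.

\medskip\noindent\textbf{Keywords} Magneto-hydrodynamics $\cdot$ neural networks $\cdot$ error estimate $\cdot$ stability
\end{abstract}

\section{Introduction}

Deep neural networks approximate smooth functions together with their derivatives \cite{Hornik}, and they are now widely used as trial functions for partial differential equations \cite{Raissi}. The network is trained by reducing a loss function built from the residuals of the equation and of its initial and boundary conditions. Training need not reach a global minimum. One therefore wants to bound the error by whatever value of the loss has been attained.

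We consider this question for the incompressible magneto-hydrodynamics (MHD) equations, which govern liquid metals and other conducting fluids \cite{Davidson}. Network solvers for them are developed in \cite{Guan,LiWangLi}. For the Navier--Stokes equations, bounds of the error by the loss are given in \cite{Biswas,Mishra,DeRyck}, and non-homogeneous boundary data are considered in \cite{Liu}. Linear problems are treated in \cite{Zeinhofer}. The Burgers equation is treated in \cite{Akram}, with a loss that includes a fractional time derivative of the boundary residual. The closest work to ours is that of Qiu \cite{Qiu}, who carried the method of Biswas, Tian and Ulusoy \cite{Biswas} over to MHD. Our subject is the main error estimate of that paper, \cite[Theorem 4]{Qiu}.

The argument in \cite{Qiu} has three parts. The network is split by the Hodge decomposition, and its gradient part is bounded in $H^1$. Six trilinear and two viscous remainder terms are then estimated in dual norms. Finally, a separate energy theorem is applied to the solenoidal part. This last step treats the Leray projection of the network velocity as if it vanished on the boundary. In general only its normal component does: a rigid rotation of a disc, for example, is its own projection. Subtracting a lifting of the boundary values does not repair the energy estimate directly, since the loss does not control the time derivative of the lifting.

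We replace the energy by a weaker quantity, for which the error need not satisfy any boundary condition. Let $y_j$ be the coefficients of the error in the eigenfunctions of the Stokes--Maxwell operator, let $\lambda_j$ be the eigenvalues, and put
\[
\Phi=\sum_{i,j}\frac{y_i^2\,y_j^2}{\lambda_i+\lambda_j}.
\]
The linear flow dissipates $\Phi$ at the rate $2(\sum_j y_j^2)^2$, whose time integral is the quantity to be estimated. This gives Lemma \ref{lem:key}. That lemma and a cutoff computation (Lemma \ref{lem:cut}) prove Qiu's theorem as stated, in the stronger norm $L^4(0,T;L^2(\Omega))$ (Theorem \ref{thm:main}). The proof uses no Hodge decomposition of the network, no cancellation between the nonlinear terms and no regularity theory for the Stokes system.

The hypothesis of \cite[Theorem 4]{Qiu} makes the network small along with its residuals, and our proof of Theorem \ref{thm:main} uses this. In practice the network is only bounded. We therefore also derive from Lemma \ref{lem:key} the estimate for bounded networks (Theorem \ref{thm:bounded}). It needs one more boundary residual, and it is false without it (Remark \ref{rem:example}).

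Several ideas behind the proofs are classical. Rough boundary data are traditionally handled in negative norms \cite{LM}, and equation \eqref{eq:ode} below is a coordinate form of the kind of evolution equation that Raymond \cite{Raymond} uses for the projected velocity. The linear core of Lemma \ref{lem:key} is the self-adjoint $L^4$ case of de Simon's maximal regularity theorem \cite{deSimon}. Passing from $L^2$ to $L^4$ by squaring is an old device in the theory of the Hilbert transform \cite{Cotlar}. Lemma \ref{lem:cut} is an elementary substitute for a trace theorem of Lions--Magenes type \cite{LM}. None of these results is invoked below.

Section \ref{sec:pre} fixes the equations, the notation and the loss. Section \ref{sec:conv} contains the Gr\"onwall inequality and the convergence of bounded networks. Section \ref{sec:rates} proves Qiu's error estimate and the stability of the method.

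\section{Preliminaries}\label{sec:pre}

\subsection{The magneto-hydrodynamics equations}

Let $\Omega\subset\mathbb{R}^2$ be a bounded convex domain with outer normal $\bn$. In particular, $\partial\Omega$ is Lipschitz. Put $\Omega_T=\Omega\times(0,T)$ and $\partial\Omega_T=\partial\Omega\times(0,T)$. Given $\nu,\mu,S>0$ and a force $\ff\in L^2(\Omega_T)^2$, define
\begin{align*}
\Lf[\bu,\bB,p]&=\partial_t\bu-\nu\Delta\bu+(\bu\cdot\nabla)\bu+S\,\bB\times\curl\bB+\nabla p-\ff,\\
\LB[\bu,\bB]&=\partial_t\bB+\curl(\mu\curl\bB-\bu\times\bB).
\end{align*}
Here $\curl\bB=\partial_1B_2-\partial_2B_1$ and $\bu\times\bB=u_1B_2-u_2B_1$. For a scalar $g$ we set $\curl g=(\partial_2g,-\partial_1g)$ and $\bB\times g=(B_2g,-B_1g)$. The MHD problem for the velocity and magnetic field $U=(\bu,\bB)$ and the pressure $p$ is
\begin{equation}\label{eq:mhd}
\begin{aligned}
&\Lf[\bu,\bB,p]=0,\quad \LB[\bu,\bB]=0,\quad \dv\bu=\dv\bB=0&&\text{in }\Omega_T,\\
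&\bu=0,\quad \bB\cdot\bn=0,\quad \curl\bB=0&&\text{on }\partial\Omega_T,\\
&U(0)=U_0=(\bu_0,\bB_0)&&\text{in }\Omega.
\end{aligned}
\end{equation}
The third boundary condition is the planar form of $\curl\bB\times\bn=0$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_s$ for the norm of $H^s(\Omega)$, and $L^q(X)$ for $L^q(0,T;X)$. A triple $(\bu,\bB,p)$ is \emph{admissible} if $U\in H^{1,2}:=H^1(0,T;L^2)\cap L^2(H^2)$ and $p\in L^2(H^1)$. A \emph{strong solution} is an admissible triple that satisfies \eqref{eq:mhd}. Constants $C$ depend only on $\Omega,T,\nu,\mu,S$ and on a bound for the $H^{1,2}$ norm of the strong solution. They never depend on the network or on $\epsilon$.

Let $\cX=H^1_0(\Omega)^2$ and $\cW=\{\bH\in H^1(\Omega)^2:\bH\cdot\bn=0\text{ on }\partial\Omega\}$, and set
\begin{gather*}
\cV=\{\Psi=(\bv,\bH)\in\cX\times\cW:\ \dv\bv=\dv\bH=0\},\\
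a(U,\Psi)=\nu(\nabla\bu,\nabla\bv)+\mu(\curl\bB,\curl\bH),\qquad \|\Psi\|_a=a(\Psi,\Psi)^{1/2}.
\end{gather*}
We use the trace theorem and the following textbook facts; see \cite[Chapter I, \S\S2--3]{GR} for the last two.
\begin{itemize}
\item[(F1)] $\|g\|_{L^4(\Omega)}^2\le C\|g\|\,\|g\|_1$, \ $\|g\|_{L^4(\partial\Omega)}\le C\|g\|_1$, \ and \ $\|g\|_{L^\infty(\Omega)}\le C\|g\|_2$.
\item[(F2)] If $\bH\in L^2(\Omega)^2$ is orthogonal to $\nabla H^1(\Omega)$ and $\curl\bH\in L^2(\Omega)$, then $\bH\in\cW$, $\dv\bH=0$ and $\|\bH\|_1\le C\|\curl\bH\|$. This is where convexity enters.
\item[(F3)] Every $q\in L^2(\Omega)$ of mean zero equals $\dv\bv$ for some $\bv\in\cX$ with $\|\bv\|_1\le C\|q\|$.
\end{itemize}
By (F2) and the Poincar\'e inequality, $\|\cdot\|_a$ is equivalent to $\|\cdot\|_1$ on $\cV$. As $\cV$ is compactly embedded in $L^2(\Omega)^4$, the spectral theorem gives $L^2$-orthonormal fields $\psi_j\in\cV$ and numbers $0<\lambda_1\le\lambda_2\le\cdots$ with
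\begin{equation}\label{eq:eig}
a(\Psi,\psi_j)=\lambda_j(\Psi,\psi_j),\qquad \|\Psi\|^2=\sum_j(\Psi,\psi_j)^2\qquad\text{for all }\Psi\in\cV.
\end{equation}

Recall that $\bB\times\curl\bB=\frac12\nabla|\bB|^2-(\bB\cdot\nabla)\bB$. For any admissible triple, almost every $t$ and all $\Psi=(\bv,\bH)\in\cV$, integration by parts gives
\begin{equation}\label{eq:weak}
(\partial_tU,\Psi)+a(U,\Psi)=(\ff+\Lf[\bu,\bB,p],\bv)+(\LB[\bu,\bB],\bH)+Q(U;\Psi)+D(U;\Psi),
\end{equation}
where
\begin{align*}
Q(U;\Psi)&=(\bu\otimes\bu-S\,\bB\otimes\bB,\nabla\bv)+(\bu\times\bB,\curl\bH),\\
D(U;\Psi)&=(\bu\dv\bu-S\,\bB\dv\bB,\bv)-\int_{\partial\Omega}(\mu\curl\bB-\bu\times\bB)\,(\bH\times\bn)\,ds.
\end{align*}
For a strong solution, $\Lf$, $\LB$ and $D$ vanish.

\subsection{Neural networks}

A network with parameters $\theta$ is a map $(x,t)\mapsto(\bu_\theta,\bB_\theta,p_\theta)$ obtained by alternately composing affine maps and an activation function of class $C^2$. We use only that this triple is admissible, so \emph{all results below hold for an arbitrary admissible triple $(\bu_\theta,\bB_\theta,p_\theta)$}. Write
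\[
U_\theta=(\bu_\theta,\bB_\theta),\qquad R_f=\Lf[\bu_\theta,\bB_\theta,p_\theta],\qquad R_B=\LB[\bu_\theta,\bB_\theta].
\]
The residual part of the loss in \cite[Theorem 4]{Qiu} is
\begin{align*}
L(\theta)={}&\|R_f\|_{L^2(\Omega_T)}^2+\|R_B\|_{L^2(\Omega_T)}^2+\|U_\theta(0)-U_0\|^2\\
&+\int_0^T\Bigl(\|\dv\bu_\theta\|^4+\|\dv\bB_\theta\|^4+\|\bu_\theta\|_{H^{1/2}(\partial\Omega)}^4+\|\bB_\theta\cdot\bn\|_{H^{1/2}(\partial\Omega)}^4\Bigr)dt.
\end{align*}

\section{Convergence of DNN}\label{sec:conv}

\subsection{A Gr\"onwall inequality for the error}

In the next lemma $e$ need not belong to $\cV$, and the comparison field $w$ need not have any regularity in time.

\begin{lemma}\label{lem:key}
Let $e\in H^1(0,T;L^2(\Omega)^4)$, and let $b\in L^4(0,T)$, $k\in L^2(0,T)$ and $r\in L^{4/3}(0,T)$ be nonnegative. Suppose that for almost every $t$ there is $w\in\cV$ with
\begin{equation}\label{eq:hyp}
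\|e-w\|\le b,\qquad |(\partial_te,\Psi)+a(w,\Psi)|\le\bigl(r+k(\|w\|+b)\bigr)\|\Psi\|_a\quad\text{for all }\Psi\in\cV.
\end{equation}
Then
\[
\|e\|_{L^4(L^2)}\le C\exp\bigl(C\|k\|_{L^2}^2\bigr)\bigl(\|e(0)\|+\|b\|_{L^4}+\|r\|_{L^{4/3}}\bigr).
\]
\end{lemma}

\begin{proof}
Let $|\cdot|$ denote the norm of $\ell^2$, and set
\[
y_i=(e,\psi_i),\qquad z_i=(e-w,\psi_i),\qquad g_i=\lambda_i^{-1/2}\bigl[(\partial_te,\psi_i)+a(w,\psi_i)\bigr].
\]
By \eqref{eq:eig}, $\|w\|=|y-z|$ and
\begin{equation}\label{eq:ode}
y_i'=-\lambda_iy_i+\lambda_iz_i+\sqrt{\lambda_i}\,g_i.
\end{equation}
Bessel's inequality, for $\{\psi_i\}$ in $L^2$ and for $\{\lambda_i^{-1/2}\psi_i\}$ in $(\cV,a)$, gives
\[
|z|\le b,\qquad |g|\le\rho+k|y|,\qquad\text{where }\rho=r+2kb.
\]

The function $\Phi=\sum_{i,j}y_i^2y_j^2/(\lambda_i+\lambda_j)$ is a continuous quartic form in $y\in\ell^2$, and $0\le\Phi\le|y|^4/(2\lambda_1)$. Since $y\in H^1(0,T;\ell^2)$, it is absolutely continuous in $t$, with $\Phi'=4\sum_{i,j}y_i'y_iy_j^2/(\lambda_i+\lambda_j)$. Put $\omega_{ij}=\lambda_i/(\lambda_i+\lambda_j)$ and insert \eqref{eq:ode}:
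\begin{align*}
\tfrac14\Phi'&=-\sum_{i,j}\omega_{ij}\,y_i^2y_j^2+\sum_{i,j}\omega_{ij}\,z_iy_iy_j^2+\sum_{i,j}\sqrt{\omega_{ij}}\;g_iy_j\,\frac{y_iy_j}{\sqrt{\lambda_i+\lambda_j}}\\
&\le-\tfrac12|y|^4+b|y|^3+(\rho+k|y|)\,|y|\,\Phi^{1/2}.
\end{align*}
For the first sum we used $\omega_{ij}+\omega_{ji}=1$. For the other two we used $\omega_{ij}\le1$ and the Cauchy--Schwarz inequality, which also shows that they converge absolutely. Young's inequality now yields
\[
\Phi'+|y|^4\le C\bigl(b^4+k^2\Phi+\rho^{4/3}\Phi^{2/3}\bigr).
\]

Fix any $\eta>\|e(0)\|+\|b\|_{L^4}+\|\rho\|_{L^{4/3}}$, and let $Y(t)=\eta^4+\Phi(t)+\int_0^t|y|^4$. Since $\eta^4\le Y$ and $\Phi\le Y$,
\[
Y'\le C\bigl((b/\eta)^4+k^2+(\rho/\eta)^{4/3}\bigr)Y,\qquad Y(0)\le C\eta^4.
\]
The bracket has integral at most $2+\|k\|_{L^2}^2$, so Gr\"onwall's inequality gives $\int_0^T|y|^4\le C\eta^4\exp(C\|k\|_{L^2}^2)$. It remains to note that $\|e\|\le|y|+2b$ and $\|\rho\|_{L^{4/3}}\le\|r\|_{L^{4/3}}+2\|k\|_{L^2}\|b\|_{L^4}$.
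\end{proof}

\subsection{Convergence of bounded DNN to the strong solution}

This subsection is not needed for Theorem \ref{thm:main}. We measure how far a field $U=(\bu,\bB)\in H^1(\Omega)^4$ is from satisfying the constraints by
\[
\beta(U)=\|\dv\bu\|+\|\dv\bB\|+\|\bu\|_{H^{1/2}(\partial\Omega)}+\|\bB\cdot\bn\|_{L^2(\partial\Omega)}.
\]
The following lifting is standard.

\begin{lemma}\label{lem:lift}
For every $U\in H^1(\Omega)^4$ there is $Z$ with $U-Z\in\cV$ and $\|Z\|+\|Z\|_a\le C\beta(U)$.
\end{lemma}

\begin{proof}
Choose $\bz_1\in H^1(\Omega)^2$ with the same trace as $\bu$ and with $\|\bz_1\|_1\le C\beta(U)$. Then $\dv(\bu-\bz_1)$ has mean zero. By (F3) it equals $\dv\bz_2$ for some $\bz_2\in\cX$ with $\|\bz_2\|_1\le C\beta(U)$.

Let $\nabla q$, with $\int_\Omega q=0$, be the orthogonal projection of $\bB$ onto $\nabla H^1(\Omega)$. By the Poincar\'e and trace inequalities,
\[
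\|\nabla q\|^2=(\bB,\nabla q)=-(\dv\bB,q)+\int_{\partial\Omega}q\,\bB\cdot\bn\,ds\le C\beta(U)\|\nabla q\|.
\]
Since $\curl\nabla q=0$, (F2) applies to $\bB-\nabla q$, and $Z=(\bz_1+\bz_2,\nabla q)$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $(\bu,\bB,p)$ be a strong solution of \eqref{eq:mhd}, and let $\|U_\theta\|_{L^2(H^1)}\le M$. Then
\begin{equation}\label{eq:bounded}
\begin{aligned}
\|U-U_\theta\|_{L^4(L^2)}\le C\exp(CM^2)\Bigl(&\|U_\theta(0)-U_0\|+\|R_f\|_{L^2(\Omega_T)}+\|R_B\|_{L^2(\Omega_T)}\\
&+\|\beta(U_\theta)\|_{L^4(0,T)}+\|\curl\bB_\theta\|_{L^2(\partial\Omega_T)}\Bigr).
\end{aligned}
\end{equation}
In particular, $\|U-U_\theta\|_{L^4(L^2)}^4\le C\exp(CM^2)\,\epsilon^2$ whenever
\begin{equation}\label{eq:loss2}
L(\theta)+\|\curl\bB_\theta\|_{L^2(\partial\Omega_T)}^2\le\epsilon^2\le1,\qquad \|U_\theta\|_{L^2(H^1)}\le M.
\end{equation}
\end{theorem}

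\begin{proof}
Let $e=U_\theta-U$. For almost every $t$, apply Lemma \ref{lem:lift} to $U_\theta(t)$ and put $w=e-Z\in\cV$. Subtracting the identities \eqref{eq:weak} for $U_\theta$ and $U$ gives
\[
(\partial_te,\Psi)+a(w,\Psi)=(R_f,\bv)+(R_B,\bH)-a(Z,\Psi)+Q(U_\theta;\Psi)-Q(U;\Psi)+D(U_\theta;\Psi).
\]
The form $Q$ is quadratic in its first argument and contains no derivatives of it. Hence, by (F1),
\[
|Q(U_\theta;\Psi)-Q(U;\Psi)|\le C\bigl\|\,|U||e|+|e|^2\bigr\|\,\|\Psi\|_a\le C\bigl(\|U\|_2+\|e\|_1\bigr)\|e\|\,\|\Psi\|_a.
\]
H\"older's inequality with exponents $2,4,4$, in $\Omega$ and on $\partial\Omega$, and (F1) give
\[
|D(U_\theta;\Psi)|\le C\bigl(\beta(U_\theta)\|U_\theta\|_1+\|\curl\bB_\theta\|_{L^2(\partial\Omega)}\bigr)\|\Psi\|_a.
\]
Also $|a(Z,\Psi)|\le C\beta(U_\theta)\|\Psi\|_a$ and $\|e\|\le\|w\|+C\beta(U_\theta)$. Thus \eqref{eq:hyp} holds with
\[
b=C\beta(U_\theta),\quad k=C\bigl(1+\|U\|_2+\|U_\theta\|_1\bigr),\quad r=C\bigl(\|R_f\|+\|R_B\|+\|\curl\bB_\theta\|_{L^2(\partial\Omega)}\bigr),
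\]
and Lemma \ref{lem:key} gives \eqref{eq:bounded}. Under \eqref{eq:loss2}, each term in the bracket of \eqref{eq:bounded} is at most $C\epsilon^{1/2}$.
\end{proof}

\begin{remark}\label{rem:example}
The residual $\curl\bB_\theta|_{\partial\Omega}$ does not occur in $L(\theta)$, and it cannot be dropped from Theorem \ref{thm:bounded}. Let $\Omega$ be the unit disc, and take $\ff=0$ and $U=0$. Let $A$ solve $\partial_tA=\mu\Delta A$ in $\mathbb{R}^2$, starting from a nonzero, nonnegative, smooth radial function with compact support outside $\overline\Omega$. Put $\bu_*=0$ and $\bB_*=\curl A$.

Then $\bB_*$ is solenoidal, tangent to $\partial\Omega$ and zero in $\Omega$ at $t=0$, and $\LB[0,\bB_*]=0$. The field $\bB_*\times\curl\bB_*=\Delta A\,\nabla A$ is radial, so a radial pressure $p_*$ gives $\Lf[0,\bB_*,p_*]=0$. This smooth triple therefore has $L=0$. Yet $\bB_*\not\equiv0$ in $\Omega_T$. Otherwise $\partial_tA=\mu\Delta A=0$, and hence $A=0$, in $\Omega_T$, whereas $A>0$ for $t>0$. Networks with $\tanh$ activation approximate this triple in $C^2$ \cite{Hornik}. Along such a sequence the networks are bounded and $L(\theta)\to0$, but the error does not tend to zero.
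\end{remark}

\section{Convergence rates and stability of DNN}\label{sec:rates}

We now turn to the hypothesis of \cite[Theorem 4]{Qiu}. It gives no bound for $\curl\bB_\theta$ on the boundary, so we use the induction equation of the network only away from $\partial\Omega$. Throughout this section, $m(t)=\|U_\theta(t)\|_1$.

\begin{lemma}\label{lem:cut}
Every admissible triple satisfies
\[
\|\bB_\theta(0)\|^2\le C\int_0^T\bigl(t^{-3/8}m^2+m^3+m\|R_B\|\bigr)\,dt.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $0<t\le T$ put
\[
h=(t/T)^{3/4}\diam\Omega,\qquad \chi(x,t)=\zeta\bigl(\dist(x,\partial\Omega)/h\bigr).
\]
Then $|\partial_t\chi|\le C/t$ and $|\nabla\chi|\le C/h$, and both derivatives vanish outside the strip $\Sigma=\{x\in\Omega:\dist(x,\partial\Omega)\le2h\}$.

In a Lipschitz chart of the boundary, $\Sigma$ meets each vertical line in a set of length at most $Ch$. The one-dimensional embedding $W^{1,1}\subset L^\infty$ therefore gives $\int_\Sigma|g|\le Ch\|g\|_{W^{1,1}(\Omega)}$ for small $h$, and for other $h$ this bound is trivial. Taking $g=|U_\theta|^2$ and $g=|U_\theta|^3$, and using (F1), we get
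\[
\int_\Sigma|U_\theta|^2\le Chm^2,\qquad\int_\Sigma|U_\theta|^3\le Chm^3.
\]

We have $\partial_t\bB_\theta=R_B-\curl E$, where $E=\mu\curl\bB_\theta-\bu_\theta\times\bB_\theta$ satisfies $|E|\le C(|\nabla U_\theta|+|U_\theta|^2)$. Since $\chi\bB_\theta$ vanishes near $\partial\Omega$,
\begin{align*}
-\frac{d}{dt}\int_\Omega\chi|\bB_\theta|^2&=-\int_\Omega\partial_t\chi\,|\bB_\theta|^2-2(R_B,\chi\bB_\theta)+2\bigl(E,\curl(\chi\bB_\theta)\bigr)\\
&\le C\Bigl(\frac ht\,m^2+m\|R_B\|+m\|E\|+\frac1h\int_\Sigma|E||U_\theta|\Bigr)\\
&\le C\Bigl(\bigl(h/t+1+h^{-1/2}\bigr)m^2+m^3+m\|R_B\|\Bigr).
\end{align*}
Here $h/t+1+h^{-1/2}\le Ct^{-3/8}$. Now integrate in time, noting that $\chi(\cdot,T)=0$ and that $\chi(\cdot,t)\to1$ pointwise in $\Omega$ as $t\to0$.
\end{proof}

The next statement contains \cite[Theorem 4]{Qiu}, where the conclusion is stated in $L^2(\Omega_T)$.

\begin{theorem}\label{thm:main}
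Let $(\bu,\bB,p)$ be a strong solution of \eqref{eq:mhd}, and let $C_0,\epsilon>0$. If
\begin{equation}\label{eq:loss}
L(\theta)+\|\bu_\theta\|_{L^4(H^1)}^4+\|\bB_\theta\|_{L^4(H^1)}^4\le C_0\epsilon^2,
\end{equation}
then
\[
\|\bu-\bu_\theta\|_{L^2(\Omega_T)}^4+\|\bB-\bB_\theta\|_{L^2(\Omega_T)}^4\le T\,\|U-U_\theta\|_{L^4(L^2)}^4\le CC_0\epsilon^2.
\]
\end{theorem}

\begin{proof}
The first inequality follows from the Cauchy--Schwarz inequality in time. Put $\delta=(C_0\epsilon^2)^{1/4}$, so that $\|m\|_{L^4}\le2\delta$. We must show that $\|U-U_\theta\|_{L^4(L^2)}\le C\delta$. For $\delta\ge1$ this is the triangle inequality, so let $\delta<1$. Then $\|R_f\|_{L^2(\Omega_T)}$, $\|R_B\|_{L^2(\Omega_T)}$ and $\|U_\theta(0)-U_0\|$ are at most $\delta$. Since $t^{-3/8}\in L^2(0,T)$, Lemma \ref{lem:cut} gives $\|\bB_\theta(0)\|\le C\delta$.

We apply Lemma \ref{lem:key} with
\[
e=(\bu-\bu_\theta,\bB),\qquad w=U,\qquad b=m.
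\]
Clearly $\|e-w\|\le b$ and $\|e(0)\|\le\|U_0-U_\theta(0)\|+\|\bB_\theta(0)\|\le C\delta$. By \eqref{eq:weak} for the strong solution and the definition of $R_f$,
\begin{align*}
(\partial_te,\Psi)+a(w,\Psi)&=Q(U;\Psi)+(\ff-\partial_t\bu_\theta,\bv)\\
&=Q(U;\Psi)+\nu(\nabla\bu_\theta,\nabla\bv)+\bigl((\bu_\theta\cdot\nabla)\bu_\theta+S\,\bB_\theta\times\curl\bB_\theta-R_f,\bv\bigr).
\end{align*}
By (F1), the right-hand side has absolute value at most
\[
C\bigl(\|U\|_2\,\|w\|+m+m^2+\|R_f\|\bigr)\|\Psi\|_a.
\]
Thus \eqref{eq:hyp} holds with $k=C\|U\|_2$ and $r=C(m+m^2+\|R_f\|)$, and we have $\|k\|_{L^2}\le C$ and $\|r\|_{L^{4/3}}\le C\delta$. Lemma \ref{lem:key} gives $\|e\|_{L^4(L^2)}\le C\delta$. The claim follows from $\|U-U_\theta\|\le\|e\|+m$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:main}, \eqref{eq:loss} implies $\|U\|_{L^4(L^2)}^4\le CC_0\epsilon^2$. For a fixed nonzero solution it therefore cannot hold with $\epsilon$ arbitrarily small. In \cite{Biswas} the $L^4(H^1)$ term carries a weight, and a small weight also appears in the proof of \cite[Theorem 5]{Qiu}. A fixed weight only changes $C_0$. A weight of order $\epsilon^2$ merely keeps the network bounded, which is the setting of Theorem \ref{thm:bounded} and Remark \ref{rem:example}. We do not claim the particular dependence on the weight that is stated in \cite{Biswas} for the Navier--Stokes equations.
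\end{remark}

Finally, we recover the stability estimate of \cite[Theorem 6]{Qiu}.

\begin{theorem}
For $i=1,2$, let $(U_i,p_i)$ be a strong solution with data $(U_{0,i},\ff_i)$, and let $(U_{\theta,i},p_{\theta,i})$ satisfy \eqref{eq:loss} or \eqref{eq:loss2} for these data. Then
\[
\|U_{\theta,1}-U_{\theta,2}\|_{L^4(L^2)}\le C\bigl(\epsilon^{1/2}+\|U_{0,1}-U_{0,2}\|+\|\ff_1-\ff_2\|_{L^2(\Omega_T)}\bigr),
\]
where $C$ now depends on the $H^{1,2}$ norms of both solutions and on $C_0$ or $M$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} or Theorem \ref{thm:bounded} gives $\|U_i-U_{\theta,i}\|_{L^4(L^2)}\le C\epsilon^{1/2}$. Regard $(U_2,p_2)$ as an admissible triple for the first problem. Its only residuals are $R_f=\ff_2-\ff_1$ and the initial error $U_{0,2}-U_{0,1}$, so \eqref{eq:bounded} bounds $\|U_1-U_2\|_{L^4(L^2)}$ by their norms. Adding the three estimates proves the theorem.
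\end{proof}

\end{document}
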